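\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\Sunb}{\Sigma_{unb}}
\newcommand{\Sker}{\Sigma_{ker}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\pagestyle{headings}

\title{On the gap between the kernel and the unbounded directions
of linear interval parametric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The gap between the kernel and the unbounded directions}
\institute{}
\maketitle

\begin{abstract}
Every unbounded direction of the solution set of a linear interval parametric
system belongs to the kernel. The converse has been claimed for ordinary
interval systems, but it is false. We prove a lower bound that replaces it.
Suppose that each parameter enters the augmented matrix with rank at most one,
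as it does in ordinary systems, and that some realization of the matrix has full
row rank. Then every kernel vector is a difference of two unbounded directions,
and both can be found in any prescribed connected component of the solution set.
Moreover, the unbounded directions of each component have the same dimension and
the same Zariski closure as the kernel. This strengthens Jansson's theorem on
unbounded components. Examples show how far the bound can go. It has no analogue
for solid angles. With one surplus equation, with parameters of higher rank, or
with one universal quantifier, a nonempty solution set may contain no ray even
though the kernel has interior points.
\end{abstract}

\section{Introduction}

The solution set of a linear system with uncertain data may be unbounded, and
then one wants to know in which directions it escapes. The kernel is a natural
candidate for the answer. It does not depend on the right-hand side, and
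membership in it is tested by a linear program. We ask how much of the kernel
must really appear in the solution set.

\subsubsection*{Parametric systems.}
Let $\iv{p}\subseteq\R^K$ be a box, that is, a product of compact intervals,
some of which may be single points. We study the family
\begin{align}\label{sys}
A(p)x=b(p),\quad p\in\iv{p},
\end{align}
where $A^{(k)}\in\R^{m\times n}$, $b^{(k)}\in\R^m$ and
$$
A(p)=A^{(0)}+\sum_{k=1}^Kp_kA^{(k)},\qquad
b(p)=b^{(0)}+\sum_{k=1}^Kp_kb^{(k)}.
$$
Its members are called \emph{realizations}. The \emph{solution set}, the set of
\emph{unbounded directions} and the \emph{kernel} are
\begin{align*}
\Sigma&=\{x\in\R^n;\ \exists p\in\iv{p}: A(p)x=b(p)\},\\
\Sunb&=\{y\in\R^n;\ \exists x\ \forall\alpha\geq0: x+\alpha y\in\Sigma\},\\
\Sker&=\{y\in\R^n;\ \exists p\in\iv{p}: A(p)y=0\}.
\end{align*}
For a connected component $\Sigma'$ of $\Sigma$, the set $\Sigma'_{unb}$ is
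defined by rays in $\Sigma'$. A system is \emph{ordinary} if each parameter
occurs in one entry of $(A\mid b)$ only. It is \emph{of the first class}
\cite{Pop2009} if each parameter occurs in one equation only.

We write $e_i$ for the $i$th unit vector, $e$ for the vector of ones, and
$X-Y=\{x-y;\ x\in X,\ y\in Y\}$. Thus $C-C$ is the linear span of a convex
cone~$C$. The \emph{solid angle} of a cone is the fraction of the unit sphere
that it covers.

\subsubsection*{Earlier work.}
Jansson \cite{Jan1997} proved that if a square ordinary system has a singular
realization, then every connected component of $\Sigma$ is unbounded. This fact
underlies the regularity test of Jansson and Rohn \cite{JanRoh1999}. Unbounded
tolerable solution sets were described by Sharaya \cite{Sha2005} and Popova
\cite{Pop2015}.

The comparison of $\Sunb$ with $\Sker$ is due to Hlad\'{\i}k \cite{Hla2020},
whose arXiv numbering we follow. His Theorem~2 shows that
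$\Sunb\subseteq\Sker$ always holds. For $\Sigma\neq\emptyset$, he also states
converses. Theorem~3 asserts $\inter\Sker\subseteq\inter\Sunb$, and Theorem~6
extends this to AE solutions. Propositions 1 and~2 assert $\Sker=\Sunb$ for
ordinary systems and for a class containing them. These four statements do not
hold as written.

\begin{example}\label{exOrthant}
The ordinary system $[0,1]\,x_i=1$, $i=1,\dots,n$, has
$$
\Sigma=[1,\infty)^n,\qquad \Sunb=[0,\infty)^n,\qquad \Sker=\R^n.
$$
For $n\geq2$, neither $e_1-e_2$ nor its negative is an unbounded direction.
\end{example}

The proofs of the two propositions homogenize the inequalities describing a
polyhedral piece of $\Sigma$, which gives unbounded directions only if the piece
is nonempty. The proof of Theorem~3 assumes that interior points of $\Sker$
satisfy the defining inequalities strictly, which need not be so. The result of
\cite{Hla2020} on tolerable solutions is not affected.

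\subsubsection*{Results.}
Our lower bound on $\Sunb$ uses two assumptions:
\begin{description}
\item[(A1)] $\rank(A^{(k)}\mid b^{(k)})\leq1$ for $k=1,\dots,K$;
\item[(A2)] $\rank A(q)=m$ for at least one $q\in\iv{p}$.
\end{description}
Assumption (A1) covers ordinary systems, systems of the first class, and the
truss models of Neumaier and Pownuk \cite{NeuPow2007}. For a square system, (A2)
only says that not every realization is singular.

Under (A1) and (A2), we show that for each $p\in\iv{p}$, every component
$\Sigma'$ contains a translate of a convex cone whose span includes $\ker A(p)$.
Consequently,
$$
\Sigma'_{unb}\subseteq\Sker\subseteq\Sigma'_{unb}-\Sigma'_{unb},
\qquad \dim\Sigma'_{unb}=\dim\Sker.
$$
For a singular square ordinary system, Jansson's theorem amounts to
$\dim\Sigma'_{unb}\geq1$. We obtain the exact value, and for a larger class. We
are not aware of an earlier valid lower bound of this kind that grows with the
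kernel.

\subsubsection*{Road map.}
Section~\ref{sGen} proves the lower bound and an algorithmic version of it.
Section~\ref{sSpec} applies it to ordinary and symmetric systems and shows that
it cannot be turned into a bound on solid angles. Section~\ref{sExt} shows that
it extends neither to general parameters of higher rank nor to AE solutions.

\section{General results}\label{sGen}

Throughout this section we assume (A1) and (A2).

\subsection{A normal form}

For $M\in\R^{N\times N}$, $c\in\R^N$ and $s\in\{\pm1\}^N$, put
\begin{align*}
S(M,c)&=\{z;\ z_i(Mz-c)_i\leq0\ \ \forall i\},\\
P_s(M,c)&=\{z;\ s_iz_i\geq0,\ s_i(Mz-c)_i\leq0\ \ \forall i\}.
\end{align*}
The set $S(M,c)$ contains the origin and is the union of the convex polyhedra
$P_s(M,c)$. We have $P_s(M,c)+P_s(M,0)\subseteq P_s(M,c)$.

The first lemma reduces the realizations lying between two given ones to such a
set. Auxiliary variables for rank-one parameters are a known device
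\cite{NeuPow2007,Pop2019}. The link between sign reversal and principal minors
goes back to Fiedler and Pt\'ak \cite{FiePta1966}, and its use for interval
systems to Rohn \cite{Roh1989}. Below, $J$ always denotes the complement of an
index set $I$. The empty matrix has determinant~$1$.

\begin{lemma}\label{lmRed}
Let $p,q\in\iv{p}$, $\rank A(q)=m$ and $A(q)x^1=b(q)$. There are $M$, $c$ and an
affine map $\varphi(z)=x^1+Lz$ with the following properties.
\begin{enumerate}
\item[(a)] $\varphi(S(M,c))\subseteq\Sigma$.
\item[(b)] Every solution of $A(p)x=b(p)$ equals $\varphi(z)$ for some $z$ with
$Mz=c$.
\item[(c)] $L$ maps $\ker M$ bijectively onto $\ker A(p)$.
\item[(d)] If $M_{II}$ is nonsingular, $(Mz-c)_I=0$ and $z_J=0$, then
$\varphi(z)$ solves a realization whose matrix has rank $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1), we can write
$(p_k-q_k)(A^{(k)}\mid b^{(k)})=u_k(v_k^T\mid\beta_k)$.
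Let $U$ have columns $u_k$ and let $V$ have rows $v_k^T$. For $t\in[0,1]^K$, the
vector $p(t)=q+\diag(t)(p-q)$ lies in $\iv{p}$, and
$$
A(p(t))=A(q)+U\diag(t)V,\qquad b(p(t))=b(q)+U\diag(t)\beta.
$$
Let $G$ be a right inverse of $A(q)$, and let the columns of $H$ form a basis of
$\ker A(q)$. For $z=(z',z'')\in\R^K\times\R^{n-m}$ define
$$
Lz=-GUz'+Hz'',\qquad Mz=(z'-VLz,\,0),\qquad c=(Vx^1-\beta,\,0).
$$
With $g(z)=V\varphi(z)-\beta$, we have $Mz-c=(z'-g(z),0)$ and
\begin{align}
A(p(t))\varphi(z)-b(p(t))&=U\big(\diag(t)g(z)-z'\big),\label{eqRes}\\
A(p(t))Lz&=U\big(\diag(t)VLz-z'\big).\label{eqHom}
\end{align}

(a) If $z_k(z_k-g_k(z))\leq0$, then $z_k=t_kg_k(z)$ for some $t_k\in[0,1]$. For
this $t$, the right-hand side of \eqref{eqRes} vanishes.

(b) Given a solution $x$, put $z'=Vx-\beta$. Then $A(q)(x-x^1)=-Uz'$, so
$x-x^1+GUz'=Hz''$ for some $z''$. Hence $x=\varphi(z)$ and $g(z)=z'$.

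(c) If $A(p)y=0$, the same computation with $z'=Vy$ gives $y=Lz$ and $Mz=0$.
Conversely, $Mz=0$ implies $A(p)Lz=0$ by \eqref{eqHom} with $t=e$. If also
$Lz=0$, then $z'=VLz=0$ and $Hz''=0$, so $z=0$.

(d) The last $n-m$ rows of $M$ are zero, so $I\subseteq\{1,\dots,K\}$. Let $t$
be the indicator vector of $I$. By \eqref{eqRes}, $\varphi(z)$ solves the
realization $p(t)$. For any $\zeta$ supported on $I$, equation \eqref{eqHom}
gives
$$
A(p(t))L\zeta=-\sum_{k\in I}u_k(M_{II}\zeta_I)_k.
$$
Thus the range of $A(p(t))$ contains $u_k$ for all $k\in I$. It therefore
contains the range of $A(q)=A(p(t))-\sum_{k\in I}u_kv_k^T$, which is $\R^m$.
\qed
\end{proof}

Next, we eliminate some variables. If $M_{II}$ is nonsingular, put
\begin{align}\label{eqSchur}
B=M_{JJ}-M_{JI}M_{II}^{-1}M_{IJ},\qquad c'=c_J-M_{JI}M_{II}^{-1}c_I.
\end{align}
For $w\in\R^J$, let $\psi(w)$ be the unique $z$ with $z_J=w$ and $(Mz-c)_I=0$.
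Then $(Mz-c)_J=Bw-c'$, and so $\psi$ maps $S(B,c')$ into $S(M,c)$. The linear
part $\Psi$ of $\psi$ maps $\ker B$ bijectively onto $\ker M$.

Call a vector $\eta$ \emph{strict} for $(B,s)$ if $s_i\eta_i>0$ for every $i$
and $s_i(B\eta)_i<0$ for every nonzero row $i$ of $B$. Such a vector is an
interior point of $P_s(B,0)$, so this cone spans $\R^J$. Hence, if a strict
vector exists and $w\in P_s(B,c')$, then
\begin{align}\label{eqCone}
x^0=\varphi(\psi(w)),\qquad C=L\Psi P_s(B,0)
\end{align}
satisfy $x^0+C\subseteq\Sigma$ and $\ker A(p)\subseteq C-C$, by
Lemma~\ref{lmRed}(a) and~(c). Our task is to choose $I$, $s$ and $w$ so that
$x^0$ lies in a prescribed component.

\subsection{Cones in the normal form}

The digraph of a square matrix $B$ has an arc $i\to j$ whenever $B_{ij}\neq0$,
loops included. The matrix is \emph{irreducible} if the digraph is strongly
connected. Every matrix of order one counts as irreducible. The first assertion
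below is a folklore fact on vanishing principal minors.

\begin{lemma}\label{lmTri}
Let $I$ be inclusion-maximal such that $M_{II}$ is nonsingular. Then $J$ can be
ordered so that the matrix $B$ in \eqref{eqSchur} is strictly lower triangular.
Moreover, $S(B,c')$ is connected.
\end{lemma}

\begin{proof}
For every nonempty $F\subseteq J$, Schur's formula gives
$$
\det B_{FF}=\det M_{I\cup F,I\cup F}/\det M_{II}=0.
$$
Suppose that the digraph of $B$ has a cycle, and let $F$ be the vertex set of a
shortest one. There is no other arc within $F$, so $\det B_{FF}$ is, up to sign,
the product of the entries along the cycle. This product is nonzero, a
contradiction. Thus the digraph is acyclic and the ordering exists.

Given $w\in S(B,c')$, shrink its entries to zero one at a time, from the last to
the first. While $w_i$ shrinks, the values $(Bw-c')_j$ with $j\leq i$ do not
change, and $w_j=0$ for $j>i$. So the path stays in $S(B,c')$.
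\qed
\end{proof}

We say that a square matrix $B$ is \emph{expansive} if for every $c$ there is a
sign vector $s$ such that $(B,s)$ has a strict vector and $P_s(B,c)$ meets the
component of $S(B,c)$ containing the origin. The empty matrix is expansive.

\begin{lemma}\label{lmIrr}
An irreducible matrix with a negative principal minor is expansive.
\end{lemma}

\begin{proof}
Let $B$ be such a matrix, of order $\nu$. Consider the polynomial
$$
f(d)=\det(B+\diag(d))=\sum_{F}\det B_{FF}\prod_{i\notin F}d_i
$$
and its partial derivatives $f_i=\partial f/\partial d_i$. They are nonzero
polynomials, and they form the diagonal of the adjugate of $B+\diag(d)$.

\emph{Step 1: $f$ is irreducible.}
This is known, and we include a proof; for the identity it uses, compare
\cite[Proposition~2.2 and Theorem~3.1]{AhmVin2022}. Suppose that $f=gh$ with
nonconstant factors. Since $f$ is affine in each variable, $g$ and $h$ share no
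variable. Let $d_i$ occur in $g$ and $d_j$ in $h$. Put $D=\diag(d)$ and
$R=(B+D)^{-1}$. The rational function $R_{ii}=f_i/f$ does not depend on $d_j$,
whence
$$
0=\partial R_{ii}/\partial d_j=-R_{ij}R_{ji}.
$$
For large $d$, however, $R=\sum_{r\geq0}(-D^{-1}B)^rD^{-1}$ is a convergent power
series in the variables $1/d_k$. The terms of $R_{ij}$ correspond to walks from
$i$ to $j$. Let $i=i_0,\dots,i_r=j$ be a shortest path. No other walk contributes
to the monomial $1/(d_{i_0}\cdots d_{i_r})$, because the vertices of a shortest
path are ordered by their distance from $i$. Hence $R_{ij}$ is not identically
zero. The same holds for $R_{ji}$, a contradiction.

\emph{Step 2: a suitable zero of $f$.}
Let $\Omega$ be the component of the open set $\{d>0;\ f(d)>0\}$ that contains
$\lambda e$ for all large $\lambda$. The polynomial $f$ also takes a negative
value at a positive vector. Indeed, if $\det B_{FF}<0$, put $d_i=0$ on $F$ and
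$d_i=\lambda$ elsewhere, take $\lambda$ large, and perturb $d$ slightly.

By Step~1, $f$ and $f_1\cdots f_\nu$ are coprime. Their common real zeros thus
form an algebraic set $Z$ of codimension at least two, which is empty if
$\nu=1$. Removing such a set leaves the open positive orthant path-connected.
Join a point of $\Omega$ to a point where $f<0$ by a path in this orthant that
avoids $Z$. At the first zero of $f$ on the path, all $f_i$ are nonzero. Take
$d\in\Omega$ close to this zero and put
$$
d^*=d-\frac{f(d)}{f_1(d)}\,e_1.
$$
Then $f(d^*)=0$, as $f$ is affine in $d_1$. If $d$ is close enough, we also have
$d^*>0$ and $f_i(d^*)\neq0$ for all $i$.

The matrix $B+\diag(d^*)$ therefore has rank $\nu-1$. Let $\eta$ span its kernel.
Each column of the adjugate is a multiple of $\eta$, and the diagonal of the
adjugate has no zero. Hence $\eta_i\neq0$ for all $i$. Since
$(B\eta)_i=-d^*_i\eta_i$, the vector $\eta$ is strict for $(B,\sgn\eta)$.

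\emph{Step 3: a ray.}
Fix $c$. For $\delta\in\Omega$, the point $w(\delta)=(B+\diag(\delta))^{-1}c$
satisfies $(Bw(\delta)-c)_i=-\delta_iw_i(\delta)$, so it lies in $S(B,c)$. As
$w(\lambda e)\to0$ for $\lambda\to\infty$, the connected set $w(\Omega)$ lies in
the component of the origin.

Put $\hat w=w(d)$. Replacing $\eta$ by $-\eta$ if necessary, assume
$\hat w_1\eta_1\geq0$. For $\alpha\geq0$,
$$
\big(B(\hat w+\alpha\eta)-c\big)_i=-(d_i\hat w_i+\alpha d^*_i\eta_i).
$$
The product of this number with $\hat w_i+\alpha\eta_i$ is nonpositive. For
$i>1$ the reason is that $d_i=d^*_i>0$. For $i=1$ it is that $d_1,d_1^*>0$ and
$\hat w_1\eta_1\geq0$. Thus the ray $\hat w+\alpha\eta$ lies in $S(B,c)$, and
hence in the component of the origin. For large $\alpha$ its sign vector is
$s=\sgn\eta$, so it meets $P_s(B,c)$.
\qed
\end{proof}

\begin{lemma}\label{lmBlock}
Let $B$ be block lower triangular. Suppose that each diagonal block is either the
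zero matrix of order one, or irreducible with a negative principal minor. Then
$B$ is expansive.
\end{lemma}

\begin{proof}
We use induction on the number of blocks. Write
$$
B=\begin{pmatrix}B_1&0\\E&B_2\end{pmatrix},\qquad c=(c^1,c^2),
$$
where $B_2$ is the last block and $B_1$, possibly empty, is expansive. Choose
$s^1$, a strict vector $\eta^1$ for $(B_1,s^1)$, and a point
$w^1\in P_{s^1}(B_1,c^1)$ in the component of the origin. Note that
\begin{align}\label{eqSlices}
S(B_1,c^1)\times\{0\}\subseteq S(B,c),\qquad
\{w^1\}\times S(B_2,c^2-Ew^1)\subseteq S(B,c).
\end{align}

Suppose first that $B_2$ is irreducible with a negative principal minor.
Lemma~\ref{lmIrr}, applied with the vector $c^2-Ew^1$, gives $s^2$, a strict
vector $\eta^2$ and a point $w^2$. Put $s=(s^1,s^2)$. Then $(w^1,w^2)$ lies in
$P_s(B,c)$, and by \eqref{eqSlices} in the component of the origin. As $B_2$ has
no zero row, $(\varepsilon\eta^1,\eta^2)$ is strict for $(B,s)$ when
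$\varepsilon>0$ is small.

Now let $B_2=(0)$, so that $E$ is a row. If $E=0$, choose $s^2\in\{\pm1\}$ with
$s^2c^2\geq0$. If $E\neq0$, we may assume $E\eta^1\neq0$, because strictness is
an open condition. Then put $s^2=-\sgn(E\eta^1)$ and replace $w^1$ by
$w^1+\alpha\eta^1$ with $\alpha$ large. This keeps $w^1$ in the convex set
$P_{s^1}(B_1,c^1)$. In both cases $s^2(Ew^1-c^2)\leq0$. So $(w^1,0)$ lies in
$P_s(B,c)$ and in the component of the origin, and $(\eta^1,s^2)$ is strict.
\qed
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thmMain}
Assume (A1) and (A2). For every connected component $\Sigma'$ of $\Sigma$ and
every $p\in\iv{p}$, there are a point $x^0$ and a convex polyhedral cone $C$ with
$$
x^0+C\subseteq\Sigma'\qquad\text{and}\qquad\ker A(p)\subseteq C-C.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: $\Sigma'$ contains a solution of a realization of rank $m$.}
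Let $x\in\Sigma'$ solve a realization $\tilde p$. Apply Lemma~\ref{lmRed} to
$\tilde p$, to $q$ from (A2), and to any solution of $A(q)x^1=b(q)$. By part~(b),
$x=\varphi(z)$ with $Mz=c$. Choose $I$ as in Lemma~\ref{lmTri}. Then
$z=\psi(z_J)$ and $Bz_J=c'$, so $z_J\in S(B,c')$. This set is connected, contains
the origin, and is mapped into $\Sigma$ by $\varphi\circ\psi$. Hence
$\varphi(\psi(0))\in\Sigma'$. By part~(d), this point solves a realization of
rank~$m$.

\emph{Step 2: the choice of $I$.}
By Step~1, we may take new $q$ and $x^1$ with $x^1\in\Sigma'$. Apply
Lemma~\ref{lmRed} again, now to the given $p$. Then $\varphi(0)\in\Sigma'$.
Order the indices so that $M$ is block lower triangular with irreducible diagonal
blocks $M_r=M_{F_rF_r}$. If $M_r$ has a negative principal minor, put
$I_r=\emptyset$. Otherwise, let $I_r\subseteq F_r$ be inclusion-maximal such that
$M_{I_rI_r}$ is nonsingular. Let $I=\bigcup_rI_r$.

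The matrix $M_{II}$ is block triangular. Its diagonal blocks are nonsingular and
have no negative principal minor. Therefore $\det(M_{II}+\lambda\Id)>0$ for all
$\lambda\geq0$. Define $B$, $c'$ and $\psi$ by this $I$, and consider the curve
$$
z_I(\lambda)=(M_{II}+\lambda\Id)^{-1}c_I,\qquad z_J(\lambda)=0,
\qquad\lambda\geq0.
$$
It satisfies $(Mz-c)_I=-\lambda z_I$, so it lies in $S(M,c)$. It starts at
$\psi(0)$ and tends to the origin. Hence $\varphi(\psi(0))\in\Sigma'$.

\emph{Step 3: the cone.}
The matrices $M_{JJ}$, $M_{JI}$, $M_{II}^{-1}$ and $M_{IJ}$ are block lower
triangular with respect to the index $r$, with some blocks possibly empty. By
\eqref{eqSchur}, so is $B$, and its $r$th diagonal block is the Schur complement
of $M_{I_rI_r}$ in $M_r$. If $M_r$ has a negative principal minor, this block is
$M_r$ itself. Otherwise, Lemma~\ref{lmTri} makes it strictly lower triangular,
and we split it into zero diagonal blocks of order one.

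By Lemma~\ref{lmBlock}, $B$ is expansive. Take $s$ with a strict vector and a
point $w\in P_s(B,c')$ in the component of the origin, and define $x^0$ and $C$
by \eqref{eqCone}. Then $\ker A(p)\subseteq C-C$, and $x^0$ lies in the same
component of $\Sigma$ as $\varphi(\psi(0))$, namely $\Sigma'$. The connected set
$x^0+C\subseteq\Sigma$ lies in $\Sigma'$ as well.
\qed
\end{proof}

The sets $\Sker$ and $\Sigma'_{unb}$ are semialgebraic. Recall that a
semialgebraic set has the same dimension as its Zariski closure
\cite[Section~2.8]{BCR1998}.

\begin{corollary}\label{corMain}
Assume (A1) and (A2), and let $\Sigma'$ be any component of $\Sigma$.
\begin{enumerate}
\item[(a)] $\Sker\subseteq\Sigma'_{unb}-\Sigma'_{unb}$.
\item[(b)] A polynomial vanishes on $\Sigma'_{unb}$ if and only if it vanishes on
$\Sker$. In particular, $\dim\Sigma'_{unb}=\dim\Sker$, and
$\inter\Sker\neq\emptyset$ implies $\inter\Sigma'_{unb}\neq\emptyset$.
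\item[(c)] A linear function is bounded on $\Sigma'$ if and only if it vanishes
on $\Sker$.
\end{enumerate}
\end{corollary}

\begin{proof}
The cones in Theorem~\ref{thmMain} lie in $\Sigma'_{unb}$, which gives (a). A
polynomial vanishing on a convex cone vanishes on its span. Together with
$\Sunb\subseteq\Sker$ \cite[Theorem~2]{Hla2020}, this gives (b).

A linear function bounded on $\Sigma'$ vanishes on $\Sigma'_{unb}$, and hence on
$\Sker$. For the converse, write
$(A^{(k)}\mid b^{(k)})=u_k(v_k^T\mid\beta_k)$. Then $x\in\Sigma$ if and only if
$$
A^{(0)}x-b^{(0)}+\sum_{k=1}^K\zeta_ku_k=0
\quad\text{for some }\zeta_k\in\iv{p}_k\cdot(v_k^Tx-\beta_k).
$$
Once the signs of all $v_k^Tx-\beta_k$ are fixed, these conditions are linear in
$(x,\zeta)$. So $\Sigma$ is a finite union of convex polyhedra. A linear function
unbounded on $\Sigma$ is then unbounded along a ray in $\Sigma$, and the
direction of this ray lies in $\Sker$.
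\qed
\end{proof}

By part (c), the same unknowns $x_i$ are bounded on all components, and the
matrix alone determines which ones they are. If the component is not prescribed,
the cone is easy to compute and can be made to meet $\ker A(p)$.

\begin{theorem}\label{thmAlg}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If $p\in\iv{p}$ and $\ker A(p)\neq\{0\}$, then $\ker A(p)$ contains a
nonzero vector of $\Sunb$. Hence, if $\dim\ker A(p)\leq1$ for all $p\in\iv{p}$,
then $\Sker=\Sunb\cup(-\Sunb)$.
\item[(b)] For rational data, given $q$ from (A2) and $y\in\Sker$, one can find
in polynomial time $x^0$, $y^1$, $y^2$ such that $y=y^1-y^2$ and
$x^0+\alpha_1y^1+\alpha_2y^2\in\Sigma$ for all $\alpha_1,\alpha_2\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lmRed} and choose $I$ as in Lemma~\ref{lmTri}. Then $B$ is
strictly lower triangular, so it is expansive by Lemma~\ref{lmBlock}, and
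\eqref{eqCone} gives a cone $C\subseteq\Sunb$. As $M$ is singular, $J$ is
nonempty. For its last index $j$ we have $Be_j=0$, and so
$s_je_j\in P_s(B,0)\cap\ker B$. The image of this vector under $L\Psi$ is a
nonzero element of $C\cap\ker A(p)$.

(b) Find $p\in\iv{p}$ with $A(p)y=0$ by linear programming, and construct $M$,
$c$ and $L$. Start with $I=\emptyset$. While the digraph of $B$ has a cycle, add
the vertices of a shortest cycle to $I$ and recompute \eqref{eqSchur} from $M$.
By the proof of Lemma~\ref{lmTri}, $M_{II}$ stays nonsingular and we end with a
strictly lower triangular $B$, after reordering.

Choose the signs $s_i$ one by one. We require that, for the leading subsystem of
order $i$, the polyhedron $P_s$ is nonempty and a strict vector exists. Both
conditions are linear feasibility problems of polynomial size. The last
paragraph of the proof of Lemma~\ref{lmBlock} shows that any valid choice of the
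first $i-1$ signs can be extended. We obtain $w\in P_s(B,c')$ and a strict
vector~$\eta$.

Finally, solve $L\Psi\xi=y$. As $\eta$ is strict, comparing ratios gives
$\lambda\geq0$ with $\xi+\lambda\eta\in P_s(B,0)$. Return
$x^0=\varphi(\psi(w))$, $y^1=L\Psi(\xi+\lambda\eta)$ and
$y^2=\lambda L\Psi\eta$.
\qed
\end{proof}

\section{Special cases}\label{sSpec}

\subsection{Ordinary systems and systems of the first class}

These systems satisfy (A1). Under (A2), Corollary~\ref{corMain} therefore takes
the place of Propositions 1 and~2 of \cite{Hla2020}. Theorem~\ref{thmAlg}(a)
restores the equality, up to sign, when all realizations have nullity at most
one. This applies, for instance, to an upper Hessenberg interval matrix that
contains a nonsingular matrix and has no zero in its subdiagonal intervals.
Example~\ref{exOrthant} with $n=2$ shows that nullity two already requires a
difference of two directions.

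In Example~\ref{exOrthant}, the unbounded directions still make up a fraction
$2^{-n}$ of the kernel. No positive fraction is guaranteed, in any fixed
dimension $n\geq3$.

\begin{example}\label{exThin}
For $n\geq3$ and $T>1$, consider the square ordinary system
$$
[0,1]\,x_i=1\quad(i<n),\qquad
\sum_{i<n}[1,T]\,x_i-[0,1/T]\,x_n=0.
$$
It satisfies (A1) and (A2). Its solution set is given by $x_i\geq1$ for $i<n$
and $x_n\geq T\sum_{i<n}x_i$. Hence
$$
\Sunb=\Big\{y;\ y_i\geq0\ (i<n),\ \ y_n\geq T\sum_{i<n}y_i\Big\},
$$
and the solid angle of this cone tends to $0$ as $T\to\infty$. The kernel
contains every $y$ with $\sum_{i<n}a_iy_i=0$ for some $a\in[1,T]^{n-1}$. These
sets increase with $T$ and eventually contain any $y$ that has both a positive
and a negative entry among $y_1,\dots,y_{n-1}$. So their solid angle tends to
$1-2^{2-n}$.

The example excludes two more improvements. First, the hyperplane
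$\sum_{i<n}y_i=0$ is the kernel of a realization, and it meets $\Sunb$ only in
the ray spanned by $e_n$. So Theorem~\ref{thmAlg}(a) cannot give more than one
ray, and in Theorem~\ref{thmMain} we cannot ask for $C\subseteq\ker A(p)$.
Second, if the kernel vector $e_1-e_2$ equals $y^1-y^2$ with $y^1,y^2\in\Sunb$,
then $y^1_n\geq T$. So the lengths of the two directions cannot be bounded in
terms of $n$ and the length of their difference.
\end{example}

Assumption (A2) cannot be relaxed to the existence of a realization of rank
$m-1$.

\begin{example}\label{exSurplus}
For $n\geq2$ and $T>1$, add one equation to Example~\ref{exOrthant}:
$$
[0,1]\,x_i=1\quad(i\leq n),\qquad\sum_{i\leq n}[1,T]\,x_i=n.
$$
Now $\Sigma=\{e\}$ and $\Sunb=\{0\}$. The kernel contains a neighbourhood of
$e_1-e_2$, and its solid angle tends to $1-2^{1-n}$ as $T\to\infty$. Appending a
zero column gives a square system whose solution set is a line and whose kernel
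has interior points.
\end{example}

\subsection{Systems with an independent diagonal}

Parameters of higher rank do no harm to $\Sigma$ as a whole if there are enough
parameters of rank one.

\begin{proposition}\label{propDiag}
Let $m=n$. Suppose that for every $i$ there is a parameter, ranging over an
interval of positive length, with $A^{(k)}=e_ie_i^T$ and $b^{(k)}=0$. The other
parameters may be arbitrary. Then $\Sker\subseteq\Sunb-\Sunb$ and
$\dim\Sunb=\dim\Sker$.
\end{proposition}

\begin{proof}
Let $p\in\iv{p}$, and fix all parameters except the $n$ diagonal ones at their
values in $p$. The remaining system satisfies (A1). Its determinant contains the
product of the diagonal parameters with coefficient one, so it does not vanish on
their whole box, and (A2) holds too. Theorem~\ref{thmMain} gives a convex cone
$C\subseteq\Sunb$ with $\ker A(p)\subseteq C-C$. We conclude as in
Corollary~\ref{corMain}.
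\qed
\end{proof}

The proposition covers symmetric interval systems whose diagonal intervals have
positive length. This condition cannot simply be dropped.

\begin{example}
The symmetric system
$$
\begin{pmatrix}1&p\\p&0\end{pmatrix}x=\begin{pmatrix}0\\1\end{pmatrix},
\qquad p\in[0,1],
$$
has $\Sigma=\{(t,-t^2);\ t\geq1\}$. So $\Sunb=\{0\}$, while $\Sker$ is the line
spanned by $e_2$.
\end{example}

\section{Limits of extensions}\label{sExt}

\subsection{Parameters of higher rank}

Among conditions on the coefficients of the parameters alone, (A1) is the weakest
one under which the lower bound holds for all constant terms and all boxes
satisfying (A2).

\begin{theorem}\label{thmConv}
Let $m\leq n$, and let pairs $(A^{(k)},b^{(k)})$, $k=1,\dots,K$, violate (A1).
Then there are $A^{(0)}$, $b^{(0)}$ and a box $\iv{p}$, with only one interval of
positive length, such that (A2) holds and $\Sunb$ lies in a proper subspace of
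$\ker A(p)$ for some $p\in\iv{p}$. In particular,
$\Sker\not\subseteq\Sunb-\Sunb$ and $\dim\Sunb<\dim\Sker$.
\end{theorem}

\begin{proof}
Say that $\rank(A^{(1)}\mid b^{(1)})\geq2$, and let $\rho=\rank A^{(1)}\geq1$.
After invertible linear changes of the equations and of the unknowns, we may
assume $A^{(1)}=\sum_{i\leq\rho}e_ie_i^T$. Put
$$
A^{(0)}=\sum_{\rho<i\leq m}e_ie_i^T,\qquad b^{(0)}=e_1,\qquad
\iv{p}=[0,1]\times\{0\}^{K-1}.
$$
The realization $p=0$ has no solution, and its kernel is spanned by
$e_1,\dots,e_\rho$ and $e_{m+1},\dots,e_n$. For $p_1>0$ the rank is $m$, and the
solutions are given by
$$
x_1=1/p_1+b^{(1)}_1,\qquad x_i=b^{(1)}_i\ \ (1<i\leq\rho),\qquad
x_i=p_1b^{(1)}_i\ \ (\rho<i\leq m).
$$
The coordinates $x_2,\dots,x_m$ are bounded on $\Sigma$, so every $y\in\Sunb$ has
$y_2=\dots=y_m=0$. This settles the case $\rho\geq2$. If $\rho=1$, then
$b^{(1)}_i\neq0$ for some $i>1$. Along a ray in $\Sigma$, the coordinate $x_i$ is
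constant, hence so are $p_1$ and $x_1$. Thus $y_1=0$ as well.
\qed
\end{proof}

Without (A1), the kernel of a square system satisfying (A2) can fill an
arbitrarily large part of the space while the solution set contains no ray.

\begin{example}\label{exHyp}
Let $n\geq3$ and $T>0$. With parameters $r\in[0,1]$ and
$t_2,\dots,t_{n-1}\in[-T,T]$, consider
$$
x_1-\sum_{1<i<n}t_ix_i=r,\qquad rx_i=t_i\quad(1<i<n),\qquad rx_n=1.
$$
The determinant is $r^{n-1}$, so (A2) holds and
$$
\Sker=\Big\{y;\ |y_1|\leq T\sum_{1<i<n}|y_i|\Big\}.
$$
The solid angle of the kernel tends to $1$ as $T\to\infty$. Every solution has
$r>0$, and substitution gives
$$
Q(x):=x_1x_n-\sum_{1<i<n}x_i^2=1.
$$
If a ray $x+\alpha y$ lies in $\Sigma$, then $Q(y)=0$ and $y$ is $Q$-orthogonal
to $x$. The form $Q$ has signature $(1,n-1)$ and $Q(x)>0$, so $Q$ is negative
definite on the $Q$-orthogonal complement of $x$. Hence $y=0$, that is,
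$\Sunb=\{0\}$.
\end{example}

\subsection{AE solutions}

Split the parameters into universal and existential ones. The set $\Sigma^{AE}$
consists of those $x$ such that, for all values of the universal parameters, some
values of the existential ones give $A(p)x=b(p)$. The kernel $\Sigma^{AE}_{ker}$
is defined in the same way by $A(p)y=0$; see \cite{Hla2020}. One universal entry
in a square ordinary system is enough to destroy the lower bound.

\begin{example}\label{exAE}
For $n\geq3$, consider the system
$$
[0,1]^{\exists}\,x_i=1\quad(i<n),\qquad
\sum_{i<n}[1,2]^{\exists}\,x_i-[1,3]^{\forall}\,x_n=n-1,
$$
where the superscripts indicate the quantifiers. Every value of the universal
parameter extends to a nonsingular realization. With $\sigma=\sum_{i<n}x_i$, the
set $\Sigma^{AE}$ is described by
$$
x_i\geq1\quad(i<n),\qquad
\sigma\leq n-1+ax_n\leq2\sigma\quad\forall a\in[1,3].
$$
It contains $(1,\dots,1,0)^T$. The left inequality with $a=1$ and the right one
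with $a=3$ give $0\leq x_n\leq n-1$ and $\sigma\leq2(n-1)$. So $\Sigma^{AE}$ is
nonempty and bounded.

On the other hand, $y\in\Sigma^{AE}_{ker}$ if and only if
$[1,3]\,y_n\subseteq\sum_{i<n}[1,2]\,y_i$. At $y=e_1-e_2$ this reads
$\{0\}\subseteq[-1,1]$, so it holds in a whole neighbourhood of $y$.
\end{example}

\section{Conclusion}

The kernel and the set of unbounded directions can differ already for ordinary
interval systems. With rank-one parameters and one realization of full row rank,
every connected component of the solution set nevertheless has enough unbounded
directions to recover the span, the dimension and the Zariski closure of the
kernel. Each kernel vector is then a difference of two of them. The examples show
that the number two is optimal, that the solid angle is not controlled, and that
neither assumption can be omitted. Our polynomial algorithm does not let one
choose the component. We do not know whether the two directions can be found in
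polynomial time in the component of a given solution.

\begin{thebibliography}{99}

\bibitem{AhmVin2022}
A.~Al~Ahmadieh and C.~Vinzant.
Determinantal representations and the image of the principal minor map.
arXiv:2205.05267, 2022.

\bibitem{BCR1998}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{FiePta1966}
M.~Fiedler and V.~Pt\'ak.
Some generalizations of positive definiteness and monotonicity.
\emph{Numer. Math.}, 9:163--172, 1966.

\bibitem{Hla2020}
M.~Hlad\'{\i}k.
On unbounded directions of linear interval parametric systems and their
extensions to AE solutions. arXiv:2002.07661, 2020.

\bibitem{Jan1997}
C.~Jansson.
Calculation of exact bounds for the solution set of linear interval systems.
\emph{Linear Algebra Appl.}, 251:321--340, 1997.

\bibitem{JanRoh1999}
C.~Jansson and J.~Rohn.
An algorithm for checking regularity of interval matrices.
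\emph{SIAM J. Matrix Anal. Appl.}, 20(3):756--776, 1999.

\bibitem{NeuPow2007}
A.~Neumaier and A.~Pownuk.
Linear systems with large uncertainties, with applications to truss structures.
\emph{Reliab. Comput.}, 13(2):149--172, 2007.

\bibitem{Pop2009}
E.~D.~Popova.
Explicit characterization of a class of parametric solution sets.
\emph{C. R. Acad. Bulg. Sci.}, 62(10):1207--1216, 2009.

\bibitem{Pop2015}
E.~D.~Popova.
On the unbounded parametric tolerable solution set.
\emph{Numer. Algorithms}, 69(1):169--182, 2015.

\bibitem{Pop2019}
E.~D.~Popova.
Rank one interval enclosure of the parametric united solution set.
\emph{BIT Numer. Math.}, 59(2):503--521, 2019.

\bibitem{Roh1989}
J.~Rohn.
Systems of linear interval equations.
\emph{Linear Algebra Appl.}, 126:39--78, 1989.

\bibitem{Sha2005}
I.~A.~Sharaya.
On unbounded tolerable solution sets.
\emph{Reliab. Comput.}, 11(5):425--432, 2005.

\end{thebibliography}

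\end{document}
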